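# Compact extended formulations for integer sets with convex polynomial, separable and second-order cone constraints in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixed integer sets with a fixed number of variables, in which the integer variables are bounded and the continuous variables appear linearly. The constraints may involve convex polynomials, sums of efficiently computable convex functions of linear forms, and second-order cones. The convex hull of such a set can have exponentially many facets. We prove that it nevertheless has an exact linear extended formulation of size polynomial in the length of the input. In particular, in every fixed dimension the integer hull of a ball of radius $r$ is a projection of a polyhedron with $(\log r)^{O(1)}$ facets. The result applies to nonlinear versions of the continuous knapsack set and of the integer single node flow set. It is an existence result, and the degree of the polynomial depends on the number of variables.

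*Keywords:* Mixed integer programming; Extended formulations; Nonlinear knapsack sets; Nonnegative rank

## 1. Introduction

Mixed integer sets with few variables often have short polyhedral descriptions. Agra and Constantino [1] gave polynomial descriptions of the continuous knapsack set with two integer variables and of the integer single node flow set with two arcs. For linear constraints, polynomial descriptions exist whenever the total number of variables is fixed [2,3]. One curved constraint destroys this property: the integer hull of a ball of radius $r$ in $\mathbb R^d$ has $\Theta(r^{d(d-1)/(d+1)})$ vertices and facets [4].

We show that additional variables restore it. The sets considered are

$$S=\{(y,x)\in(\Omega\cap\mathbb Z^d)\times\mathbb R_+^{d'}:\ f_i(y)+w_i^Tx\le0,\ i\in I,\quad \|u_j(y)\|_2\le\tau_j(y),\ j\in J\}.\tag{1}$$

Here $\Omega$ is a bounded full-dimensional box with integer vertices, the $w_i$ are integer vectors, and $u_j,\tau_j$ are affine maps with integer coefficients. Each $f_i$ has the form

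$$f(y)=f^0(y)+\sum_k g_k(s_k^Ty).\tag{2}$$

The polynomial $f^0$ has integer coefficients and is convex on $\Omega$, and $s_k\in\mathbb Z^d$. Each $g_k$ is an integer-valued convex function on the integers in the range of $s_k^Ty$ over $\Omega$. Degrees are written in unary, and $g_k$ is given by a Boolean circuit that evaluates it. We denote by $L$ the length of this input. The degrees, the number of constraints and the number of terms in (2) are not fixed.

The extension complexity $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set projects onto $P$. Our main result, Theorem 13, states that for fixed $d$ and $d'$,

$$\operatorname{xc}(\operatorname{conv}(S))\le L^{O(1)}.$$

We allow real coefficients in the formulation, and we do not give an algorithm that constructs it.

There are two reasons to ask for such a bound. The first is that convex integer optimization in fixed dimension is polynomially solvable [5–7], while the polyhedral counterpart [2] of this fact is confined to linear constraints. An efficient algorithm does not in general yield a compact formulation [8]. It does yield a representation of the optimal value as a difference of two compact linear programs (see [9] and the concurrent work cited there), but that does not describe the feasible set. The second reason comes from modelling. Replacing the linear resource consumption or the linear arc capacities in the sets of [1] by convex or concave functions leads to sets of the form (1).

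The closest published bounds are either approximate or much larger. Ben-Tal and Nemirovski [10] approximate a second-order cone of fixed dimension within $\varepsilon$ using $O(\log(1/\varepsilon))$ inequalities, without integrality. Cevallos, Weltge and Zenklusen [11] remove a fixed number of integer variables with error $\varepsilon$, at a cost polynomial in $1/\varepsilon$. Shitov [12] and Kwan, Sauermann and Zhao [13] give exact formulations of polygons and of random polytopes whose size is a fractional power of the number of vertices. From them we take the idea of treating near and far vertex–facet pairs separately. Some computational assumption is unavoidable, since there are lattice polygons whose extension complexity is exponential in the bit length of their coordinates [14].

Section 2 derives nonnegative matrix factorizations from Boolean circuits. Section 3 proves a general criterion for compactness in three steps:

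(i) split the integer points into residue classes, so that each class has a polynomial description up to a homothety centred at any of its points;

(ii) attach to each valid inequality a sequence of coordinate systems, and show that each point is near only polynomially many of them;

(iii) identify a coordinate system by a short residue, and use Section 2 to absorb the errors caused by wrong identifications.

Section 4 verifies the criterion for the pure integer sets (1). Section 5 adds the continuous variables.

## 2. Nonnegative factorizations from circuits

The nonnegative rank $\operatorname{rk}_+$ of a nonnegative matrix is the least number of nonnegative rank one matrices that sum to it. Let $X$ be finite, and take a system of inequalities describing $\operatorname{conv}(X)$. The matrix of their slacks at the points of $X$ has nonnegative rank at least $\operatorname{xc}(\operatorname{conv}(X))$ [15].

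Matrices to be factorized are multiplied entrywise. A number stands for a constant matrix, and $[\,\cdot\,]$ is the 0–1 indicator of a condition. A *rectangle* is the product of a set of rows and a set of columns. We write $A\preceq B$ when $B-A$ is nonnegative and $\operatorname{rk}_+(B-A)$, the *cost* of the relation, is polynomially bounded. The bound is in terms of the circuit size in this section, and of $L$ afterwards. Three rules are used throughout.

- Costs add when relations are added. In particular, a relation may be proved separately on each of polynomially many rectangles that partition the matrix.
- Multiplying a relation by a nonnegative matrix $C$ multiplies its cost by at most $\operatorname{rk}_+(C)$.
- A nonnegative matrix with at most $r$ distinct columns has nonnegative rank at most $r$.

Suppose that each row carries a string $\xi\in\{0,1\}^\nu$ and each column a string $\xi'\in\{0,1\}^\nu$. Let $H$ be the matrix of their Hamming distances. Then $0\preceq H\preceq\nu$.

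Hrubeš [16] showed that, on the pairs separated by a small circuit, $H-\varepsilon$ has small nonnegative rank for some $\varepsilon>0$. We need a constant $\varepsilon$. The proof adapts the search for the first difference of two strings by fingerprints (see [17]).

**Lemma 1.** *If $\phi:\{0,1\}^\nu\to\{0,1\}$ is computed by a circuit of fan-in two with $s$ nodes, inputs included, then*

$$[\phi(\xi)\ne\phi(\xi')]\preceq4H$$

*at cost $s^{O(1)}$.*

**Proof.** We may assume that $s$ is large. Let $k=\lceil\sqrt{\log_2s}\,\rceil$ and $m=\lceil\log_ks\rceil$, and choose a prime $q$ with $8mk^2\le q\le16mk^2$. Then $k^m$, $q^m$ and $q^k$ are $s^{O(1)}$. Put $\varepsilon=k^2/q$ and $\theta=1-\varepsilon$, so that $\theta^{2m}\ge3/4$.

Add dummy gates to obtain $k^m$ nodes. Place the nodes, in topological order, at the leaves of the complete $k$-ary tree of height $m$ with root $o$. Fix $\rho\in\mathbb F_q^m$. For a leaf $i$, let $h_i(\xi)$ be the value of node $i$. For a vertex $u$ of height $l$ with children $u_0,\dots,u_{k-1}$, let

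$$h_u=\sum_j\rho_l^{\,j}h_{u_j}\in\mathbb F_q .$$

Define $N_u=[h_u(\xi)\ne h_u(\xi')]$ and

$$\pi_{u_j}=\frac{N_{u_j}}{(1+\varepsilon)q}\sum_{\sigma\in\mathbb F_q}\Big[\sum_{j'<j}\sigma^{j'}h_{u_{j'}}(\xi)=\sum_{j'<j}\sigma^{j'}h_{u_{j'}}(\xi')\Big].$$

Thus $\operatorname{rk}_+(N_u)\le q$, $\operatorname{rk}_+(\pi_u)\le q^3$ and $\pi_u=\pi_uN_u$.

At a given entry, let $u_j$ be the first child whose two values differ. Then $\pi_{u_j}=1/(1+\varepsilon)$, and the earlier children have $\pi=0$. Each later child has $\pi\le k/((1+\varepsilon)q)$, because a nonzero polynomial of degree less than $k$ has fewer than $k$ roots. Consequently

$$\sum_j\pi_{u_j}\preceq1,\qquad N_u\sum_j\pi_{u_j}\succeq\theta N_u,\tag{3}$$

$$N_{u_j}\sum_{j'\le j}\pi_{u_{j'}}\succeq\theta N_{u_j},\qquad N_{u_j}\,\mathbb E_{\rho_l}N_u\succeq\theta N_{u_j},\tag{4}$$

where $\mathbb E$ denotes the uniform average. Each relation has cost at most $q^k$, since it depends on the column only through the values of the children.

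For a leaf $i$ below $u$, let $\pi_{u,i}$ be the product of the matrices $\pi$ along the path from $u$ to $i$, with $u$ excluded. Put $P_u=\sum_i\pi_{u,i}$ and $P_u^i=\sum_{i'\le i}\pi_{u,i'}$, both sums being over leaves below $u$. In the inductions that follow, one step multiplies the cost by at most $kq^4$ and adds a polynomial term. All costs therefore remain polynomial.

**Claim 1.** *If $u$ has height $l$, then $P_u\preceq1$ and $N_uP_u\succeq\theta^lN_u$.*

Proof of Claim 1: For a leaf, $P_u=1$. Otherwise $P_u=\sum_j\pi_{u_j}P_{u_j}$. By induction and $\pi_{u_j}=\pi_{u_j}N_{u_j}$,

$$\theta^{l-1}\sum_j\pi_{u_j}\preceq P_u\preceq\sum_j\pi_{u_j}.$$

Now apply (3).

**Claim 2.** *For every leaf $i$, $N_i\,\mathbb E_\rho P_o^i\succeq\frac34N_i$.*

Proof of Claim 2: Let $u^0=i,u^1,\dots,u^m=o$ be the path to the root, and put $Z_l=N_{u^0}\cdots N_{u^l}$. We show by induction that $Z_lP^i_{u^l}\succeq\theta^lZ_l$, which is clear for $l=0$. Write $u=u^l$ and $u_j=u^{l-1}$. Then

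$$P_u^i=\sum_{j'<j}\pi_{u_{j'}}P_{u_{j'}}+\pi_{u_j}P^i_{u_j}.$$

Claim 1, the induction hypothesis and (4) give

$$Z_lP_u^i\succeq\theta^{l-1}Z_l\sum_{j'\le j}\pi_{u_{j'}}\succeq\theta^lZ_l.$$

Since $Z_{l-1}$ does not depend on $\rho_l$, (4) also gives $\mathbb E_\rho Z_l\succeq\theta\,\mathbb E_\rho Z_{l-1}$. Finally, $N_i-Z_m=\sum_lZ_{l-1}(1-N_{u^l})\succeq0$. Hence

$$N_i\,\mathbb E_\rho P_o^i\succeq\mathbb E_\rho(Z_mP_o^i)\succeq\theta^{2m}N_i,$$

which proves the claim.

Let $p_i=\mathbb E_\rho\pi_{o,i}$ and $P=\sum_ip_i$. Then $p_i=p_iN_i$ and $P\preceq1$. If $i$ is a gate with predecessors $i',i''<i$, then

$$N_i=N_i\big(N_{i'}+(1-N_{i'})N_{i''}\big).$$

Claim 2, applied to $i'$ and $i''$, therefore yields $p_i\sum_{j<i}p_j\succeq\frac34p_i$. Summing over the gates,

$$\tfrac34\sum_{i\text{ gate}}p_i\preceq\sum_{j<i}p_ip_j\preceq\tfrac12P^2\preceq\tfrac12P.$$

For an input $i$ we have $p_i\preceq N_i$, and these $N_i$ sum to $H$. Thus $\frac34P\preceq\frac12P+\frac34H$, that is, $P\preceq3H$. For the output node $i$, Claim 2 gives $\frac34N_i\preceq P\preceq3H$. □

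**Lemma 2.** *Let $\psi:\{0,1\}^\nu\to\mathbb Q\cap[-1,1]$ have its numerator and denominator computed by a circuit of size $s$. Let $\alpha$ be a function of the row and $\beta$ a function of the column, both with values in $[-1,1]$. Then*

$$\alpha\beta\,(\psi(\xi)-\psi(\xi'))\preceq32H$$

*at cost $s^{O(1)}$.*

**Proof.** The identity

$$2(1\pm\alpha\beta)=(1+\alpha)(1\pm\beta)+(1-\alpha)(1\mp\beta)$$

and Lemma 1 show that a Boolean function $\phi$ with a circuit of size $s^{O(1)}$ satisfies

$$\alpha\beta\,(\phi(\xi)-\phi(\xi'))\preceq[\phi(\xi)\ne\phi(\xi')]\preceq4H.\tag{5}$$

Write $(1+\psi)/2=\psi_0+2^{-l}r/w$. Here $w$ is the denominator of $(1+\psi)/2$, the number $l=O(s)$ is chosen so that always $w<2^l$, $\psi_0\in[0,1]$ is a multiple of $2^{-l}$, and $0\le r<w$ is an integer. Using primes for the values at $\xi'$,

$$\frac rw-\frac{r'}{w'}=\frac1w(r-r')+\frac1w\cdot\frac{r'}{w'}(w'-w).$$

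Expand $\psi_0-\psi_0'$, $r-r'$ and $w'-w$ in binary digits. This writes the matrix in the statement as a nonnegative combination of matrices of the form on the left of (5), with total weight less than $2(2+1+1)=8$. □

## 3. Extended formulations of locally polyhedral integer sets

Fix $d$. In this section we consider a class of nonempty sets $X\subseteq\mathbb Z^d\cap[-2^L,2^L]^d$, each given by a string of length $L$, with the following two properties.

**(A)** There is a polynomially bounded positive integer $\kappa$ such that, for every $v\in X$, some polyhedron $Q_v$ defined by polynomially many real inequalities satisfies

$$Q_v\cap\mathbb Z^d\subseteq X\subseteq v+\kappa(Q_v-v).$$

**(B)** Given a rational polyhedron $Q$, a vector $u\in\mathbb Z^d$ and a positive integer $k$, one can decide in polynomial time whether $X\cap Q\cap(u+k\mathbb Z^d)$ is empty.

Property (A) is purely geometric: the polyhedra $Q_v$ need not be computable.

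Let $Y=X\cap(u+\kappa\mathbb Z^d)$ be a nonempty residue class. By (B) and binary search, we can optimize a linear function in polynomial time over $X$, over $Y$, and over their intersections with rational polyhedra.

We identify a point $y$ with $(1,y)\in\mathbb R^{d+1}$, so that affine functions become vectors $c\in\mathbb R^{d+1}$. The first unit vector $\mathbf e$ represents the constant function $1$.

**Lemma 3.** *For every $v\in Y$ there are polynomially many integer vectors $h_j$, of polynomial encoding length and including $\mathbf e$, with the following properties.*

(i) *$h_j^Ty\ge0$ for all $y\in Y$.*

(ii) *If $c^Tx\ge0$ for all $x\in X$, then $c+\kappa(c^Tv)\mathbf e$ is a nonnegative combination of the $h_j$.*

**Proof.** Add the inequalities of the box $[-2^L,2^L]^d$ to $Q_v$. Each inequality can be replaced by one of encoding length $O(L)$ that is satisfied by the same integer points of the box. Indeed, requiring $h^Tx\ge0$ at those points and $h^Tx\le-1$ at the others is a feasible linear system in $d+1$ unknowns with entries of $O(L)$ bits.

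By [2], the integer hull of a system of $m$ inequalities, each of encoding length at most $\varphi$, has at most $2m^d(6d^2\varphi)^{d-1}$ vertices. Hence

$$W=v+\kappa\big(\operatorname{conv}(Q_v\cap\mathbb Z^d)-v\big)$$

has polynomially many vertices. As $d$ is fixed, $W$ is described by polynomially many integer inequalities $h_j^Tz\ge0$ of polynomial length. Add $\mathbf e$ to this list.

If $y\in Y$, then $v+(y-v)/\kappa$ is an integer point, and it lies in $Q_v$ by (A). Thus $Y\subseteq W$, which gives (i). If $c$ is nonnegative on $X$, it is nonnegative on $Q_v\cap\mathbb Z^d$, and so $c^Tz\ge-\kappa c^Tv$ on $W$. Farkas' lemma gives (ii). □

We need a discrete supply of coordinate systems. Let $\mathbb B=[-1,1]^{d+1}$. A *frame* is a square matrix $F=\Lambda M$ of order $d+1$, where $\Lambda$ is diagonal with entries in $\{2^i:i\in\mathbb Z\}$ and $M$ is an integer lower triangular matrix with unit diagonal. Products of these small matrices are ordinary matrix products. We call $F$ a *$\lambda$-frame* of a convex body $B=-B$ if

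$$B\subseteq F\mathbb B\subseteq\lambda B.$$

For a power of two $\lambda\ge1$, let $\mathcal M_\lambda$ be the set of matrices with entries in $\lambda^{-1}\mathbb Z\cap[-\lambda,\lambda]$. It has $(2\lambda^2+1)^{(d+1)^2}$ elements.

**Lemma 4.** (i) *There is a power of two $\gamma\ge1$, depending only on $d$, such that every convex body $B=-B$ in $\mathbb R^{d+1}$ has a $\gamma$-frame.*

(ii) *If two frames satisfy $F'\mathbb B\subseteq\lambda F\mathbb B$ and $F\mathbb B\subseteq\lambda F'\mathbb B$, with $\lambda$ a power of two, then $F^{-1}F'\in\mathcal M_\lambda$.*

**Proof.** (i) By John's theorem, $B$ is within a factor $\sqrt{d+1}$ of an ellipsoid. This ellipsoid is the image of the unit ball under a lower triangular matrix with positive diagonal. Write that matrix as $\Lambda U\Lambda'$, where $\Lambda$ is as in a frame, $U$ has unit diagonal, and $\Lambda'$ is diagonal with entries in $[1,2)$.

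Subtracting integer multiples of earlier rows gives $U=ME$, where $M$ is as in a frame and the entries of $E$ below its unit diagonal lie in $[-1/2,1/2]$. Both $E\Lambda'$ and its inverse are bounded in terms of $d$. It suffices to multiply $\Lambda M$ by a suitable constant power of two.

(ii) Let $F=\Lambda M$ and $F'=\Lambda'M'$. The entries of $F^{-1}F'=M^{-1}\Lambda^{-1}\Lambda'M'$ and of its inverse have absolute value at most $\lambda$. Its diagonal is that of $\Lambda^{-1}\Lambda'$, which therefore consists of powers of two not smaller than $1/\lambda$. Since $M^{-1}$ and $M'$ are integer matrices, the assertion follows. □

Choose a system of integer inequalities $a^Tx\ge0$ describing $\operatorname{conv}(X)$. We call the vectors $a$ the *rows*. The system can be chosen so that, for some polynomially bounded $n$, the numbers $\|a\|_1$, $\|x\|_\infty$ and $a^Tx$ are at most $2^n$ for all rows $a$ and all $x\in X$. We take $n$ sufficiently large in terms of $d$.

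Put $R=2^{3n}$ and

$$\mathcal C=\{c:\ \|c\|_1\le R,\ \ c^Tx\ge1\text{ for all }x\in X\}.$$

For $c\in\mathcal C$ define

$$B(c)=\operatorname{conv}\big(\{\pm y/(c^Ty):y\in Y\}\cup R^{-1}\mathbb B\big).$$

Then $R^{-1}\mathbb B\subseteq B(c)\subseteq2^n\mathbb B$, and $|c^Tz|\le1$ on $B(c)$. For $\lambda\ge1$,

$$c^Ty\le\lambda\,c'^Ty\ \text{ for all }y\in Y\quad\Longrightarrow\quad B(c')\subseteq\lambda B(c).\tag{6}$$

**Lemma 5.** *There is a polynomial-time test on rational matrices that accepts every $\gamma$-frame of a body $B(c)$ with $c\in\mathcal C$, and accepts only $\gamma^2$-frames of such bodies.*

**Proof.** Check that $F$ is a frame and that $R^{-1}\mathbb B\subseteq F\mathbb B$. Look for $c\in\mathcal C$ with

$$\|F^Tc\|_1\le\gamma,\qquad\|F^{-1}y\|_\infty\le c^Ty\quad\text{for all }y\in Y.$$

Accept if a solution $c$ is found and $F\mathbb B\subseteq\gamma^2B(c)$.

The conditions on $c$ define a rational polyhedron whose inequalities have polynomial length and can be separated by optimizing over $X$ and $Y$. The same holds for the polar of $B(c)$, namely

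$$\{z:\ \|z\|_1\le R,\ \ |z^Ty|\le c^Ty\text{ for all }y\in Y\}.$$

By the equivalence of separation and optimization [6], we can find $c$ and test each vertex of $F\mathbb B$ in polynomial time.

An accepted matrix is a $\gamma^2$-frame of $B(c)$. Conversely, let $F$ be a $\gamma$-frame of $B(c')$ with $c'\in\mathcal C$. Then $c'$ is a solution. Any solution $c$ satisfies $c^Ty\le\gamma\|F^{-1}y\|_\infty\le\gamma c'^Ty$ on $Y$. By (6), $F\mathbb B\subseteq\gamma B(c')\subseteq\gamma^2B(c)$. □

Call the accepted matrices *admissible*. Comparing them with the identity in Lemma 4(ii) shows that they belong to $\mathcal M_R$. We encode the elements of $\mathcal M_R$ entry by entry as strings of $\nu=O(n)$ bits, which we also read as integers. For $v\in Y$ let

$$\mathcal L(v)=\{F\text{ admissible}:\ \|F^{-1}v\|_\infty\le4\}.$$

**Lemma 6.** *The cardinality of $\mathcal L(v)$ is polynomially bounded.*

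**Proof.** Let $F\in\mathcal L(v)$ be a $\gamma^2$-frame of $B(c)$. Since $v\in4\gamma^2B(c)$, we have $c^Tv\le4\gamma^2$. By Lemma 3 and Carathéodory's theorem,

$$\bar c:=c+4\gamma^2\kappa\,\mathbf e=\sum_j\lambda_jh_j,$$

with $\lambda_j\ge0$ and at most $d+1$ nonzero terms. On $Y$ we have $\bar c\ge2$ and $c\le\bar c\le5\gamma^2\kappa c$.

Let $U$ be an upper bound, of polynomial length, for the $h_j$ on $Y$. Delete the terms that vanish on $Y$ and those with $\lambda_j<1/((d+1)U)$. This lowers the sum on $Y$ by at most $1$. Each remaining $\lambda_j$ is at most the maximum of $\bar c$ on $Y$, because $h_j$ takes a positive integer value there. Round these coefficients down to powers of two. The resulting vector $\tilde c$ has only polynomially many possible values, and $\bar c/4\le\tilde c\le\bar c$ on $Y$.

If $c$ and $c'$ give the same $\tilde c$, they are within a factor $20\gamma^2\kappa$ of each other on $Y$. By (6), the corresponding parallelepipeds $F\mathbb B$ and $F'\mathbb B$ are within a factor $20\gamma^4\kappa$. Lemma 4(ii) leaves polynomially many frames for each $\tilde c$. □

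We can now factorize the slack matrix on $Y$. Each row will have one frame for each threshold on the slack. A point whose slack is below the threshold has that frame in its list, and so can recognize it from a short residue. Other points may recognize a wrong frame. Such errors are charged to the larger slack that these points have.

**Proposition 7.** *The matrix $(a^Tv)$, indexed by the rows $a$ and the points $v\in Y$, has polynomially bounded nonnegative rank.*

**Proof.** Let $A=128\gamma(d+1)^2$, and let $b$ be the least power of two with $b\ge4\gamma+A\nu$. Then $b=O(n)$, and $b\le2^n$ because $n$ is large. Put $\delta_t=2^nb^{-t}$ for $t=0,\dots,t^*$, where $t^*$ is the first index with $4\gamma\delta_{t^*}<1$. Thus $t^*=O(n)$ and $\delta_{t^*}\ge1/(4\gamma b)$.

For a row $a$, define $c_0=\mathbf e$ and $c_t=\mathbf e+a/\delta_t$ for $t\ge1$. These vectors belong to $\mathcal C$. Choose a $\gamma$-frame $F_t$ of $B(c_t)$, with $F_0$ the same for all rows, and put $\alpha_t=F_t^Ta$. Every $F_t$ is admissible. Since $|a^Tz|\le\delta_t$ on $B(c_t)$,

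$$\|\alpha_t\|_1\le\gamma\delta_t,\qquad\|F_t^{-1}y\|_\infty\le c_t^Ty\quad\text{for all }y\in Y.\tag{7}$$

On $Y$ we have $c_t\le c_{t+1}\le2bc_t$. By (6) and Lemma 4(ii), the transition $T_t=F_t^{-1}F_{t+1}$ satisfies

$$T_t\in\mathcal M_{2\gamma b},\qquad T_t^{-1}\mathbb B\subseteq2\gamma b\,\mathbb B.\tag{8}$$

For a column $v$, let $\mathcal L^+(v)$ consist of the admissible matrices $FT$ with $F\in\mathcal L(v)$ and $T\in\mathcal M_{2\gamma b}$. This set contains $\mathcal L(v)$ and has polynomial size by Lemma 6. The differences of the codes of its elements have together at most $\nu|\mathcal L^+(v)|^2$ prime factors. Hence these codes are distinct modulo some polynomially bounded prime $q$. We partition the columns according to the least such $q$ and treat one part. The *residue* of an admissible matrix is its code modulo $q$.

An entry $(a,v)$ is *matched at level $t$* if some $\widehat F_t\in\mathcal L(v)$ has the same residue as $F_t$. There is at most one such $\widehat F_t$. For a matched entry, put $\beta_t=\widehat F_t^{-1}v$, and let $H_t$ be the Hamming distance between the codes of $F_t$ and $\widehat F_t$. Once the residue of $F_t$ is fixed, being matched, $\widehat F_t$ and $\beta_t$ depend only on the column. Define

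$$\Phi_t(a,v)=\begin{cases}\alpha_t^T\beta_t+A\delta_tH_t,&\text{if }(a,v)\text{ is matched at level }t,\\ \delta_t,&\text{otherwise.}\end{cases}$$

Every entry is matched at level $0$ with $\widehat F_0=F_0$, so $\Phi_0(a,v)=a^Tv$. The proposition follows by adding the relations in the next two claims.

**Claim 1.** *$\Phi_t\succeq\Phi_{t+1}$ for $t<t^*$.*

Proof of Claim 1: The vector $\beta_t$ is a convex combination of the vertices of $4\mathbb B$. Hence (7) gives $\pm\alpha_t^T\beta_t\preceq4\gamma\delta_t$ on the matched entries, at every level. Together with $H_{t+1}\preceq\nu$ and the choice of $b$, this yields

$$\Phi_{t+1}\preceq(4\gamma+A\nu)\delta_{t+1}\le\delta_t.\tag{9}$$

Partition the rows according to $T=T_t$ and the residues of $F_t$ and $F_{t+1}$. There are polynomially many classes. Fix one.

Call a rectangle of entries matched at level $t$ *separated* if some polynomial-time predicate takes one value at $F_t$ and the other at $\widehat F_t$ throughout the rectangle. The predicate has a circuit of polynomial size, so Lemma 1 gives $4H_t\succeq1$ there. By (9), on a separated rectangle,

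$$\Phi_t\succeq(A/4-4\gamma)\delta_t\ge\delta_t\succeq\Phi_{t+1}.$$

For matched columns put $\beta'=T^{-1}\beta_t=(\widehat F_tT)^{-1}v$. Then $\alpha_t^T\beta_t=\alpha_{t+1}^T\beta'$. The columns fall into four cases.

*Case 1. The column is not matched at level $t$.* Then $\Phi_t=\delta_t$, and (9) applies.

*Case 2. The matrix $\widehat F_tT$ is not admissible, or its residue differs from that of $F_{t+1}$.* These columns form a separated rectangle. The predicate of $F$ is that $FT$ is admissible and has the prescribed residue. It is polynomial by Lemma 5.

*Case 3. The matrix $\widehat F_tT$ is admissible with the prescribed residue, and $\|\beta'\|_\infty\le4$.* The entry is matched at level $t+1$, with $\widehat F_{t+1}=\widehat F_tT$ and $\beta_{t+1}=\beta'$. Each bit of the code of $FT$ is a polynomial-time function of the code of $F$. Lemma 1 gives $H_{t+1}\preceq4\nu H_t$. Since $b\ge4\nu$,

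$$\Phi_t-\Phi_{t+1}=A\delta_{t+1}(bH_t-H_{t+1})\succeq0.$$

*Case 4. The matrix $\widehat F_tT$ is admissible with the prescribed residue, and $\|\beta'\|_\infty>4$.* This matrix lies in $\mathcal L^+(v)\setminus\mathcal L(v)$. Residues are distinct on $\mathcal L^+(v)$, so the entry is not matched at level $t+1$, and $\Phi_{t+1}=\delta_{t+1}$.

Partition these columns further according to a cube $K$ of the grid $\gamma^{-1}\mathbb Z^{d+1}$ that contains $\beta'$. By (8), polynomially many cubes suffice. Fix one. All its points have maximum norm greater than $3$.

Consider first the rows with $\alpha_{t+1}^Tz\ge\delta_{t+1}$ at every vertex $z$ of $K$. Writing $\beta'$ as a convex combination of these vertices gives

$$\Phi_t\succeq\alpha_{t+1}^T\beta'\succeq\delta_{t+1}=\Phi_{t+1}.$$

For every other row, (7) implies $\alpha_{t+1}^Tz<2\delta_{t+1}$ throughout $K$. No $y\in Y$ can then satisfy $F_{t+1}^{-1}y\in K$, since otherwise

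$$3<\|F_{t+1}^{-1}y\|_\infty\le1+a^Ty/\delta_{t+1}<3.$$

Thus the predicate "$FTK$ contains a point of $Y$" is false at $F=F_t$. It is true at $F=\widehat F_t$, as $v$ shows, and it is polynomial by (B). These rows therefore form a separated rectangle, and Claim 1 is proved.

**Claim 2.** *$\Phi_{t^*}\succeq0$.*

Proof of Claim 2: Write $t=t^*$ and fix the residue of $F_t$. Only matched columns need an argument. For an admissible $F$, let $\Pi(F)$ be the orthogonal projector onto the linear span of

$$\{F^{-1}y:\ y\in Y\cap4F\mathbb B\}.$$

Its entries are rational and lie in $[-1,1]$. It can be computed in polynomial time: by (B), we can repeatedly search for a point outside the span found so far.

If $y\in Y\cap4F_t\mathbb B$, then $|a^Ty|\le4\gamma\delta_t<1$ by (7). As $a^Ty$ is an integer, it is zero. Hence $\alpha_t^T\Pi(F_t)=0$. Also $\Pi(\widehat F_t)\beta_t=\beta_t$. Applying Lemma 2 to each of the $(d+1)^2$ entries of $\Pi$,

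$$\alpha_t^T\beta_t=\alpha_t^T\big(\Pi(\widehat F_t)-\Pi(F_t)\big)\beta_t\succeq-128\gamma(d+1)^2\delta_tH_t=-A\delta_tH_t.\qquad\square$$

**Theorem 8.** *Let $d$ be fixed. For every class of sets $X\subseteq\mathbb Z^d\cap[-2^L,2^L]^d$ satisfying* (A) *and* (B)*, $\operatorname{xc}(\operatorname{conv}(X))$ is bounded by a polynomial in $L$.*

**Proof.** The columns of the slack matrix split into at most $\kappa^d$ residue classes. Apply Proposition 7 to each and add the factorizations. □

## 4. Pure integer sets with convex constraints

We turn to the sets (1) with $d'=0$. To verify (A), we replace each constraint function $f$ by a polyhedral function $\hat f$, depending on $v$, such that

$$\hat f\Big(v+\frac{y-v}\kappa\Big)\le\Big(1-\frac1\kappa\Big)f(v)+\frac1\kappa f(y).\tag{10}$$

For polynomials we use the fact that their sublevel sets above a tangent plane are nearly symmetric. This principle is familiar from the geometry of convex hypersurfaces of finite type [18]. The quantitative form needed here follows from Markov's inequality: a univariate polynomial $h$ of degree at most $r$ satisfies $\max_{[0,1]}|h'|\le2r^2\max_{[0,1]}|h|$.

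**Lemma 9.** *Let $f$ be a polynomial with integer coefficients, of degree at most $r$ with $r\ge2$, that is convex on $\Omega$, and let $v\in\Omega$. Put*

$$\mu=2r^2,\qquad\rho=2\mu d(d+1),\qquad\kappa_0=32\mu^2\rho^2.$$

*There is a maximum $\hat f$ of polynomially many affine functions such that $f<\hat f+1$ on $\Omega$, and* (10) *holds for all real $y\in\Omega$ and all $\kappa\ge\kappa_0$.*

**Proof.** Let $g(z)=f(v+z)-f(v)-\nabla f(v)^Tz$. It is convex and nonnegative on $\Omega-v$. For $z\in\Omega-v$, the polynomial $t\mapsto g(tz)$ lies between $0$ and $g(z)$ on $[0,1]$, and it vanishes with its derivative at $0$. Two applications of Markov's inequality give

$$g(tz)\le\tfrac12\mu^2t^2g(z),\qquad0\le t\le1.\tag{11}$$

For an integer $j$, consider the convex body $C_j=\{z\in\Omega-v:g(z)\le2^j\}$, which contains $0$. Let $z_j$ be its centroid. The centroid inclusion $-(C_j-z_j)\subseteq d(C_j-z_j)$ gives

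$$C_j-C_j\subseteq(d+1)(C_j-z_j).$$

For $z\in C_j$, the polynomial $h(t)=g(z_j+t(z-z_j))$ is bounded by $2^j$ on $[0,1]$. Markov's inequality and the Taylor expansion at $1$ give $|h(1+t)|\le2^j\exp(\mu t)$ for $t\ge0$. Hence $g<2^{j+1}$ on $C_j+(C_j-z_j)/(2\mu)$, and in particular on the symmetric body

$$C_j'=\frac{C_j-C_j}{2\mu(d+1)}.$$

By John's theorem there is a parallelepiped $Z_j=-Z_j$ with $Z_j\subseteq C_j'\subseteq dZ_j$. Let $\|\cdot\|_{(j)}$ be the norm with unit ball $Z_j$. Then

$$\|z\|_{(j)}\le1\ \Rightarrow\ g(z)<2^{j+1},\qquad z\in C_j\ \Rightarrow\ \|z\|_{(j)}\le\rho.\tag{12}$$

Choose a polynomially bounded $j^*\ge0$ with $g<2^{j^*}$ on $\Omega-v$, and define

$$\hat g(z)=\max\Big\{0,\ \max_{-2\le j\le j^*}2^{j+2}\big(2\|z\|_{(j)}-1\big)\Big\},$$

$$\hat f(v+z)=f(v)+\nabla f(v)^Tz+\hat g(z).$$

Let $z\in\Omega-v$. If $g(z)\ge1/2$, choose $j$ with $2^{j+1}\le g(z)<2^{j+2}$. By (12), $\|z\|_{(j)}>1$, and so $\hat g(z)>g(z)$. Thus $f<\hat f+1$ on $\Omega$.

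Inequality (10) is equivalent to $\hat g(z/\kappa)\le g(z)/\kappa$. Fix $j$ and put $\omega=\|z\|_{(j)}$. If $\omega\le\kappa/2$, the $j$th term of $\hat g(z/\kappa)$ is nonpositive. Otherwise $t=2\rho/\omega\le1$, and $tz\notin C_j$ by (12). Then (11) gives $2^j<2\mu^2\rho^2g(z)/\omega^2$. The $j$th term is therefore at most

$$\frac{2^{j+3}\omega}\kappa\le\frac{16\mu^2\rho^2}{\omega}\cdot\frac{g(z)}\kappa\le\frac{g(z)}\kappa.\qquad\square$$

For functions of one variable no smoothness is needed.

**Lemma 10.** *Let $g$ be convex on the integers of an interval with integer endpoints and length $N\ge1$, and let $v$ be one of these integers. There is a maximum $\hat g$ of $O(1+\log N)$ affine functions such that $g\le\hat g$, and* (10) *holds for $g$, $\hat g$, all integers $y$ in the interval and all $\kappa\ge2$.*

**Proof.** Interpolate $g$ linearly at $v$, at the endpoints, and at the points $v\pm2^j$, $j\ge0$, that lie in the interval. By convexity, $\hat g$ is convex and $\hat g\ge g$.

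The case $y=v$ of (10) is clear. By symmetry, suppose that $z=y-v>0$, and choose $j$ with $2^j\le z<2^{j+1}$. Then $z/\kappa<2^j$. The convexity of $\hat g$ and of $g$ gives

$$\frac{\hat g(v+z/\kappa)-g(v)}{z/\kappa}\le\frac{g(v+2^j)-g(v)}{2^j}\le\frac{g(v+z)-g(v)}z.\qquad\square$$

**Theorem 11.** *Let $d$ be fixed. If $S$ has the form* (1)–(2) *with $d'=0$, then $\operatorname{xc}(\operatorname{conv}(S))$ is bounded by a polynomial in $L$.*

**Proof.** Partition $S$ by specifying, for each cone constraint, either $\tau_j(y)=0$ or $2^k\le\tau_j(y)\le2^{k+1}-1$. Different parts lie in different cells of an arrangement of polynomially many hyperplanes in $\mathbb R^d$. There are therefore polynomially many nonempty parts.

By Balas' formulation [19], the convex hull of a union of polytopes $P_i$ has extension complexity at most $\sum_i(\operatorname{xc}(P_i)+1)$. It is thus enough to verify (A) and (B) for one part $X$. We add its defining linear inequalities to the constraints of the form (2). A cone constraint with $\tau_j=0$ is replaced by the linear equations $u_j(y)=0$.

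We first verify (A). Fix $v\in X$ and take $\kappa=2\kappa_0$, with $\kappa_0$ from Lemma 9 for a common bound $r\ge2$ on the degrees. The polyhedron $Q_v$ is the intersection of $\Omega$ with one polyhedron for each constraint.

*Case 1. A constraint $f(y)\le0$ of the form* (2). Apply Lemma 9 to $f^0$ at $v$, and Lemma 10 to each $g_k$ at $s_k^Tv$. Impose

$$\hat f(y):=\hat f^0(y)+\sum_k\hat g_k(s_k^Ty)\le0.$$

The hyperplanes on which two affine pieces of a summand agree cut $\mathbb R^d$ into polynomially many cells, and $\hat f$ is affine on each. The condition therefore amounts to polynomially many linear inequalities.

An integer point of $\Omega$ with $\hat f\le0$ has $f<1$, and hence $f\le0$. If $y\in X$, then (10) shows that $v+(y-v)/\kappa$ satisfies $\hat f\le0$.

*Case 2. A constraint $\|u(y)\|_2\le\tau(y)$, with $2^k\le\tau<2^{k+1}$ on $X$.* Put $w=u(v)/\tau(v)$ and

$$\psi(y)=\|u(y)-\tau(y)w\|_2^2,\qquad\ell(y)=(1+\|w\|_2^2)\tau(y)-2w^Tu(y).$$

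The function $\psi$ is a positive semidefinite quadratic form in $y-v$, the function $\ell$ is affine, and $\psi-\tau\ell=\|u\|_2^2-\tau^2$. Where $\tau>0$, the cone constraint is thus equivalent to $\psi\le\tau\ell$.

Apply Lemma 9 to $f=\tau(v)^2(\psi-2^k\ell)$, a convex quadratic with integer coefficients, and impose $\hat f\le0$. An integer point of $Q_v$ satisfies $f\le0$, and it satisfies $\tau\ge2^k$ by Case 1. Hence $0\le\psi\le2^k\ell\le\tau\ell$ at that point.

Conversely, let $y\in X$ and $y'=(v+y)/2$. Since $\ell(v)\ge0$ and $\ell(y)\ge0$, we have $f(v)\le0$ and

$$\psi(y')=\tfrac14\psi(y)\le2^{k-1}\ell(y)\le2^k\ell(y').$$

Thus $f(y')\le0$. Inequality (10), applied with $y'$ and $\kappa_0$, shows that $v+(y-v)/\kappa$ satisfies $\hat f\le0$. This proves (A).

For (B) we use the following result [6, Section 6.7]. Suppose that a closed convex set $K$ in fixed dimension lies in a given ball and has a polynomial-time weak separation algorithm. For rational $\varepsilon>0$, one can then find in polynomial time an integer point within distance $\varepsilon$ of $K$, or conclude that $K$ contains no integer point.

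Extend each $g_k$ by linear interpolation. Let $K$ be the intersection of the continuous relaxation of $X$ with the query polyhedron, written in coordinates in which the queried residue class is $\mathbb Z^d$. A subgradient of a violated constraint, rounded if necessary, gives weak separation. An integer point outside $K$ violates an integer-valued inequality by at least $1$; for a cone constraint, use $\tau\ge0$ or $\|u\|_2^2\le\tau^2$. These functions have Lipschitz constants of polynomial length on the box. Such a point is therefore at distance greater than $2^{-p}$ from $K$, where $p$ is polynomial in the length of the instance and the query. Taking $\varepsilon=2^{-p}$ proves (B).

Theorem 8 now applies. □

**Example 12.** For fixed $d\ge2$ and a large integer $r$, let

$$P_r=\operatorname{conv}\{y\in\mathbb Z^d:\ y_1^2+\dots+y_d^2\le r^2\}.$$

Every description of $P_r$ in the original variables needs $\Omega(r^{d(d-1)/(d+1)})$ inequalities [4]. Theorem 11 gives $\operatorname{xc}(P_r)\le(\log r)^{O(1)}$. It also gives a polynomial bound for the integer hull of any intersection of rational ellipsoids in $\mathbb R^d$, however eccentric they are.

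## 5. Continuous knapsack and single node flow sets

Continuous variables that enter linearly can be removed by scaling, as is done for polyhedra in [3].

**Theorem 13.** *Let $d$ and $d'$ be fixed. For every set $S$ of the form* (1)–(2)*, $\operatorname{conv}(S)$ is a polyhedron and $\operatorname{xc}(\operatorname{conv}(S))$ is bounded by a polynomial in $L$.*

**Proof.** We may assume that $S\ne\emptyset$. Let $W$ be the matrix with rows $w_i^T$, and let $f=(f_i)_{i\in I}$. For an integer point $y$ that occurs in $S$, the fibre of $S$ is

$$\{x\ge0:\ Wx\le-f(y)\}.$$

It is pointed, its right-hand side is integer, and its recession cone $\mathcal R=\{x\ge0:Wx\le0\}$ does not depend on $y$.

Let $\Delta$ be the product of the absolute values of the nonzero minors of $W$. Since $d'$ is fixed, $\Delta$ has polynomial length. By Cramer's rule, the vertices of all fibres lie in $\Delta^{-1}\mathbb Z^{d'}\cap[0,U]^{d'}$, for some positive integer $U$ of polynomial length. Let $S'$ consist of the points of $S$ whose $x$-part lies in this finite set. Then

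$$\operatorname{conv}(S)=\operatorname{conv}(S')+(\{0\}\times\mathcal R).$$

In the integer variables $(y,x')=(y,\Delta x)$, the constraints containing $x$ become $\Delta f_i(y)+w_i^Tx'\le0$, which have the form (2). Theorem 11, in dimension $d+d'$, gives a formulation of $\operatorname{conv}(S')$ of polynomial size. Adding the cone requires $|I|+d'$ further inequalities. □

**Example 14.** Let $d$ be fixed, let $D$ be an integer and let $f$ have the form (2). Theorem 13 applies to the nonlinear continuous knapsack set

$$\{(y,s)\in(\Omega\cap\mathbb Z^d)\times\mathbb R_+:\ f(y)\le D+s\}.$$

It also applies to the integer single node flow set

$$\Big\{(y,x,s)\in(\Omega\cap\mathbb Z^d)\times\mathbb R_+^{d+1}:\ \sum_{j=1}^dx_j\le D+s,\quad x_j\le a_j(y_j),\ j=1,\dots,d\Big\},$$

where the capacities $a_j$ are integer-valued concave functions given by circuits. For $d=2$ and linear data, these are the sets of [1] with bounds on the integer variables. Their convex hulls thus keep a description of polynomial size, in an extended space, for every fixed number of integer variables and for all nonlinear data of these types.
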